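# Compositional Abstractions of Analytic General MDPs under a Small-Gain Condition: Zero Error Probability with Local Size Independent of the Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lavaei, Soudjani and Zamani proved that $(\epsilon_i,\delta_i)$-probabilistic relations between $N$ subsystems and their abstractions can be composed. The two networks then stay close for $T$ steps with probability at least $\prod_i(1-\delta_i)^{T+1}$. We remove this loss for networks of bounded degree whose transition kernels satisfy a small-gain condition. The subsystems are assumed to evolve on cubes, with finitely many inputs and with transition densities that are uniformly positive and uniformly analytic in the current state. For every $\epsilon>0$, we give each subsystem a finite abstraction whose size depends on neither $N$ nor $T$. With probability one, all subsystems stay $\epsilon$-close to their abstractions at all times. No stability or stabilizability of the drift is required. Policies are refined through a centralized, randomized, history-dependent observer. On an explicit ring covered by this result, lifted relations with $M$ states per subsystem and precision at most $1/4$ certify a probability of at most $\exp(-N(T+1)/(40M))$. We also prove that, without a gain condition, finite abstractions chosen independently of the network need not exist.

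## 1. Introduction

**Motivations.** A compositional abstraction replaces each subsystem of a stochastic network by a finite model, so that a policy designed for the finite network can be run on the original one. The usual guarantee charges a probability of failure to every subsystem at every step. Unless these probabilities vanish, the local models must be refined as the network or the horizon grows. We ask when one fixed finite model per subsystem can serve all network sizes and all horizons without any failure.

**Related literature.** Simulation relations based on $\delta$-liftings were developed for general Markov decision processes (gMDPs) in [HSA17]. The closest work to ours is [LSZ19], which extends them to networks. Its Theorem 4.3 composes local relations into one with $\delta=1-\prod_i(1-\delta_i)$, under a compatibility condition on internal inputs. Its Theorem 3.5 then bounds the error in the probability of a specification of horizon $T$ by
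$$\gamma=1-\prod_{i=1}^N(1-\delta_i)^{T+1}.\tag{1.1}$$
Later work optimizes the local couplings [vHH22] and treats networks with unknown parameters [SvHHS23]. Shared noise can give $\delta_i=0$ when the error dynamics can be made contractive. Compositional simulation functions also rely on incremental stabilizability [LSZ18]. Dynamic Bayesian networks avoid this assumption, but their error bounds grow with the network and the horizon [SAM15].

**Contributions.** For uniformly positive analytic kernels on graphs of bounded degree (Assumption 2.2), we prove the following.

1. A new local relation, called a *splitting*, composes with $\gamma=0$ over the infinite horizon under the small-gain condition (4.1). The local accuracy required does not depend on $N$ (Theorem 4.2).
2. Finite splittings of that accuracy exist. Under (4.1), the number of states per subsystem is therefore independent of $N$ and $T$ (Corollary 5.2).
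3. On a ring satisfying (4.1), every lifted relation with $M$ abstract states and $\epsilon_i\le1/4$ has $\delta_i\ge1/(40M)$. No choice of grid, coupling or interface removes the loss (1.1) there (Proposition 6.1).
4. Corollary 5.2 is false if (4.1) is omitted (Theorem 6.2).

Several tools are borrowed. Attaching a conditional distribution to an abstract state comes from Markov intertwining [RP81], and our observer is a history-dependent form of the coupling in [DF90]. Relations on distributions appear in [HKK14]. Condition (4.1) strengthens the Dobrushin–Vaserstein condition [Vas69]. The main proof is a space-time cluster expansion, a method applied to coupled analytic maps in [BK95]. It uses the positivity criterion of [GK71], with the inductive proof found in [BFP10]. The local construction uses a Runge-type duality argument, as in [Lax56].

**Recent Works.** Compositional approximate bisimulations are obtained in [SSSJS26] under incremental stability in moments. Factored and set-valued abstractions are studied in [NMSA26, GL26]. They absorb the discretization error into sets of transition probabilities, whereas our abstractions have a single transition matrix.

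**Organization.** Section 2 describes the models and Section 3 introduces splittings. Section 4 states the compositionality theorem, and Section 5 constructs the abstractions. Section 6 gives the example and the two impossibility results. Proofs are collected in the Appendix.

## 2. General Markov Decision Processes

### 2.1. Preliminaries and Notations

Vectors carry the maximum norm. Measures are Borel and may be signed. The *mass* of a measure $\theta$ is $\int d\theta$, and $\|\theta\|_1$ is its total variation norm. For a set $A$ of indices, $X_A=\prod_{i\in A}X_i$, and the same subscript is used for subvectors and product measures. The standard normal density and distribution function are $\phi$ and $\Phi$.

### 2.2. Networks of gMDPs

**Definition 2.1.** Subsystem $\Sigma_i$, $i\in\{1,\dots,N\}$, has state space $X_i=[-1,1]^{n_i}$, a finite set $U_i$ of external inputs, an initial distribution $\pi_i$, and a stochastic kernel $T_i(\cdot\,|x,\nu_i)$ on $X_i$. The kernel depends only on the states $x_j$ with $j\in\mathrm{In}(i)$, where $i\in\mathrm{In}(i)$. Those with $j\ne i$ form the internal input. The interconnection $\Sigma$ has initial distribution $\pi=\bigotimes_i\pi_i$ and kernel $T_\nu(\cdot\,|x)=\bigotimes_iT_i(\cdot\,|x,\nu_i)$.

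Put $\mathrm{Out}(A)=\{j:\mathrm{In}(j)\cap A\neq\emptyset\}$. We take the whole state as output, so closeness of any Lipschitz output follows. A continuous input set may be replaced by any finite subset.

**Assumption 2.2.** There are constants $n,d,b\ge1$ and $\varrho\in(0,1]$ such that, for every $i$:

- $n_i\le n$, $|\mathrm{In}(i)|\le d$ and $|\mathrm{Out}(\{i\})|\le d$;
- $T_i(dx'|x,\nu_i)=t_i(x'|x,\nu_i)\,\mathsf m_i(dx')$, where $t_i\ge1/b$ and the probability measure $\mathsf m_i$ is at least $1/b$ times Lebesgue measure on $X_i$;
- for each $x'$ and $\nu_i$, the map $x\mapsto t_i(x'|x,\nu_i)$ extends holomorphically to $\Omega_{\mathrm{In}(i)}$ with modulus at most $b$, where $\Omega_j$ is the open $\varrho$-neighborhood of $X_j$ in $\mathbb C^{n_j}$.

For a measure $\theta$ on $X_A$, define
$$\|\theta\|_*=\sup\Big\{\Big|\int F\,d\theta\Big|:\ F\text{ holomorphic on }\Omega_A,\ |F|\le1\Big\}.$$
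For $x,y\in X_i$ and measures $\theta,\theta'$ on disjoint sets of components,
$$\|\theta\|_*\le\|\theta\|_1,\qquad\|\theta\otimes\theta'\|_*\le\|\theta\|_*\|\theta'\|_*,\qquad\|\delta_x-\delta_y\|_*\le\tfrac n\varrho\|x-y\|.\tag{2.1}$$
The second inequality follows by integrating one factor at a time. The third follows from Cauchy's estimate.

A *finite abstract network* $\widehat\Sigma$ consists of finite subsystems $\widehat\Sigma_i$ on the same graph, with the same input sets $U_i$. Each sends a function of its state $\hat x_i$ along its outgoing edges and receives an internal input $\hat w_i$. Its output is $\hat y_i=\hat h_i(\hat x_i,\hat w_i)\in X_i$. The kernel $\hat T$ and the initial distribution $\hat\pi$ are products of the local ones. Unlike in [LSZ19], the output may read $\hat w_i$. Remark 5.4 shows how to remove this dependence.

## 3. Probabilistic Relations based on Splitting

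An *abstract history* is a sequence $\mathfrak h=(\hat x(0),\nu(0),\dots,\hat x(k))$. An abstract policy draws $\nu(k)$ from a distribution depending on $\mathfrak h$. An *observer* draws $\hat x(k)$ from a distribution depending on the concrete state $x(k)$ and on the earlier abstract states and inputs. An observer and an abstract policy together form a policy for $\Sigma$.

**Definition 3.1.** $\widehat\Sigma$ *tracks* $\Sigma$ with precision $\epsilon$ if there is an observer such that, for every abstract policy, the resulting closed loop has two properties:

- the process $(\hat x(k),\nu(k))_{k\ge0}$ has exactly the law that it has in $\widehat\Sigma$ under that policy;
- almost surely, $\|x_i(k)-\hat y_i(k)\|\le\epsilon$ for all $i$ and all $k\ge0$.

Let $\mathsf A$ be a Borel set of infinite trajectories. Let $\mathsf A^{\epsilon}$ and $\mathsf A^{-\epsilon}$ be its $\epsilon$-expansion and $\epsilon$-contraction in the supremum distance. Tracking immediately gives
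$$\mathbb P_{\widehat\Sigma}\{\hat y\in\mathsf A^{-\epsilon}\}\le\mathbb P_\Sigma\{x\in\mathsf A\}\le\mathbb P_{\widehat\Sigma}\{\hat y\in\mathsf A^{\epsilon}\}.$$
This is the guarantee of [LSZ19, Theorem 3.5], with precision measured per subsystem, $\gamma=0$, and no bound on the horizon.

**Proposition 3.2.** Suppose that a probability measure $\mu_{\mathfrak h}$ on $\prod_iX_i$ is attached to every abstract history $\mathfrak h$. Suppose that it is carried by the points within $\epsilon$ of the output of the last state $\hat x$ of $\mathfrak h$, and that
$$\pi=\sum_{\hat x_0}\hat\pi(\hat x_0)\mu_{(\hat x_0)},\qquad\mu_{\mathfrak h}T_\nu=\sum_{\hat x'}\hat T(\hat x'|\hat x,\nu)\,\mu_{(\mathfrak h,\nu,\hat x')}\quad\text{for all }\mathfrak h,\nu.\tag{3.1}$$
Then $\widehat\Sigma$ tracks $\Sigma$ with precision $\epsilon$.

We obtain these global measures from local data.

**Definition 3.3.** Let $\beta,\eta>0$ and $C\ge1$, and let $\Xi_i\subset X_i$ be finite. A *window* is a Borel subset of $X_i$ of diameter at most $\beta\varrho/n$. A *linked pair* consists of two probability measures $\Lambda,\tilde\Lambda$ carried by a common window, with $\tilde\Lambda(\Xi_i)=1$ and $\|\Lambda-\tilde\Lambda\|_*\le\eta$.

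A *$(\beta,C,\eta)$-splitting* of $\Sigma_i$ consists of $\Xi_i$, a finite set $Z_i$ with a probability vector $q_i$, and the following data.

- **(S1)** Finitely many linked pairs $(\Lambda_o,\tilde\Lambda_o)$ and a probability vector $\hat\pi_i$ with $\pi_i=\sum_o\hat\pi_i(o)\Lambda_o$.
- **(S2)** For each measure $\tau=T_i(\cdot\,|x,\nu_i)$, linked pairs $(\Lambda^\tau_\zeta,\tilde\Lambda^\tau_\zeta)$, $\zeta\in Z_i$, with $\tau=\sum_\zeta q_i(\zeta)\Lambda^\tau_\zeta$.
- **(S3)** For each such $\tau$, bounded signed kernels $Q^\tau_\zeta$ on $X_i$. Whenever $\sigma=f\tau$ has mass zero and $|f|\le1$, each $Q^\tau_\zeta\sigma$ has mass zero, and
$$\sum_\zeta q_i(\zeta)Q^\tau_\zeta\sigma=\sigma,\qquad|Q^\tau_\zeta\sigma|\le C\Lambda^\tau_\zeta,\qquad\|Q^\tau_\zeta\sigma-\sigma\|_*\le\beta.$$

Condition (S3) allows an error in the predicted distribution to be stored inside any window. The stored error has almost the same effect on the next transition, although its density may be $C$ times larger.

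**Definition 3.4.** The abstraction $\widehat\Sigma_i$ *induced* by a splitting has two kinds of states, each with an associated linked pair.

- The indices $o$ of (S1) are the initial states. They have probabilities $\hat\pi_i(o)$ and pairs $(\Lambda_o,\tilde\Lambda_o)$.
- All later states are triples $(\xi_i,\nu_i,\zeta_i)\in\Xi_i\times U_i\times Z_i$. Such a state transmits $\xi_i$. Its pair is $(\Lambda^\tau_{\zeta_i},\tilde\Lambda^\tau_{\zeta_i})$ with $\tau=T_i(\cdot\,|\xi,\nu_i)$, which is determined by $\hat x_i$ and $\hat w_i$.

Let $(\Lambda_i,\tilde\Lambda_i)$ be the current pair. The output is a fixed point of its window. Under input $\nu_i'$, the next state is $(\xi_i',\nu_i',\zeta_i')$, where $\xi_i'\sim\tilde\Lambda_i$ and $\zeta_i'\sim q_i$ are independent.

An abstract state thus holds a finely quantized stand-in $\xi_i$ for the previous state, and only a coarse symbol $\zeta_i$ for the latest noise.

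## 4. Interconnected gMDPs and Their Compositional Abstractions

### 4.1. Gains of the Interconnection

**Definition 4.1.** Let $x,\tilde x$ range over real states that differ only in component $i$. Taking suprema also over inputs, Borel sets $S$ and points $x'$, put
$$c_{ji}=\sup|T_j(S|x,\nu_j)-T_j(S|\tilde x,\nu_j)|,\qquad r_{ji}=\sup\frac{t_j(x'|x,\nu_j)}{t_j(x'|\tilde x,\nu_j)},\qquad G_{ji}=c_{ji}\prod_{l\ne j}r_{li}.$$

If $i\notin\mathrm{In}(j)$, then $c_{ji}=0$ and $r_{ji}=1$, so the gains are local quantities. The small-gain condition is
$$\max_j\sum_iG_{ji}\le\lambda,\qquad\max_i\sum_jG_{ji}\le\lambda,\qquad\lambda<1.\tag{4.1}$$
It does not involve the abstraction or the desired precision.

### 4.2. Compositional Abstractions

The main result of the paper is the following.

**Theorem 4.2.** Given $n,d,b,\varrho$ and $\lambda<1$, there is $\beta_0>0$, and for every $C\ge1$ there is $\eta_0>0$, with the following property. Let $\Sigma$ be a network of any size satisfying Assumption 2.2 and (4.1). Suppose that every subsystem has a $(\beta,C,\eta)$-splitting with $\beta\le\beta_0$ and $\eta\le\eta_0$. Then the interconnection of the induced abstractions tracks $\Sigma$ with precision $\beta$.

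**Remark 4.3.** The difficulty is that errors spread over many subsystems. Applying (S3) in all $m$ components of an error costs $C^m$, and $C$ grows as the precision improves. The proof instead decomposes each error into martingale differences and applies (S3) in only one component of each. An error then pays $C$ once. The other components survive into the next step only with a factor of order $\beta$.

## 5. Construction of Abstractions for Nonlinear Systems

### 5.1. Construction of Finite Abstractions

**Theorem 5.1.** For every $\beta>0$ there is $C=C(n,b,\varrho,\beta)$ such that, for every $\eta>0$, each subsystem satisfying Assumption 2.2 has a $(\beta,C,\eta)$-splitting. The sets $\Xi_i$ and $Z_i$, and a bound on the number of initial states, depend only on $n_i,n,b,\varrho,\beta,\eta$.

Since $C$ does not depend on $\eta$, we can choose $\beta=\min\{\epsilon,\beta_0\}$, then $C$, and then $\eta=\eta_0$. This proves the next statement.

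**Corollary 5.2.** Fix $n,d,b,\varrho$, $\lambda<1$ and $\epsilon>0$. There is $M$, depending only on these constants, such that every subsystem satisfying Assumption 2.2 has an abstraction $\widehat\Sigma_i$ with at most $M|U_i|$ states. This abstraction is determined by $\Sigma_i$ and the constants alone. For every network satisfying Assumption 2.2 and (4.1), the interconnection of these abstractions tracks $\Sigma$ with precision $\epsilon$.

### 5.2. Establishing the Gain Condition

Consider the nonlinear systems of [LSZ19, Section 5], confined to a cube by coordinatewise saturation:
$$x_i(k+1)=\mathrm{sat}\Big(A_ix_i+E_i\varphi_i(F_ix_i)+\sum_{j\in\mathrm{In}(i)\setminus\{i\}}D_{ij}x_j+B_i\nu_i+R_i\varsigma_i\Big).\tag{5.1}$$
The right side is evaluated at time $k$, and the noises are independent standard normal vectors. Saturation has no effect until a trajectory first leaves the cube.

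**Proposition 5.3.** Let the data $(A_i,B_i,E_i,F_i,R_i,\varphi_i,U_i)$ come from a finite list, with $R_i$ invertible and $\varphi_i$ real analytic. Fix a degree bound $d$. There is $\kappa_0>0$ such that all networks (5.1) with $\|D_{ij}\|\le\kappa_0$ satisfy Assumption 2.2 and (4.1) with common constants.

The matrices $A_i$ are arbitrary, $B_i$ may be zero, and $\kappa_0$ does not depend on $N$ or $\epsilon$.

**Remark 5.4.** In Corollary 5.2 the output can be made a function of $\hat x_i$ alone, as in [LSZ19]. The price is a larger $M$, still independent of $N$, and links between abstract subsystems at distance two. The argument is in the Appendix.

## 6. Case Study

Consider the ring of $N\ge2$ scalar subsystems
$$x_i(k+1)=\mathrm{sat}\big(2x_i(k)+x_{i-1}(k)+\nu_i(k)+6\varsigma_i(k)\big),\qquad U_i=\{-1,1\}.\tag{6.1}$$
Assumption 2.2 holds by the first paragraph of the proof of Proposition 5.3.

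The drift $f$ lies in $[-4,4]$. The derivative of $\log t_i$ with respect to $f/6$ has modulus at most $5/6$ at interior points $x'$, and at most $\phi(5/6)/\Phi(-5/6)<1.4$ at $x'=\pm1$. Changing $x_i$ moves its own drift by at most $4$ and the next drift by at most $2$. Hence $r_{ii}<2.6$ and $r_{i+1,i}<1.6$.

Shifting a standard normal law by $s$ changes any probability by at most $|s|/\sqrt{2\pi}$. Hence $c_{ii}<0.27$ and $c_{i+1,i}<0.14$. Every row and column of $G$ therefore sums to less than
$$0.27\cdot1.6+0.14\cdot2.6<0.8.$$
For each $\epsilon$, Corollary 5.2 gives local abstractions of one fixed size that track every ring (6.1) forever.

### 6.1. Comparison

An $(\epsilon,\delta)$-relation [LSZ19, Definition 3.2] consists of relations $\mathscr R_x$ on states and $\mathscr R_w$ on internal inputs, with three properties:

- Related states have outputs within $\epsilon$.
- The initial laws can be coupled so that the states are related with probability at least $1-\delta$.
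- For related states and any $\hat w,\hat\nu$, some input $\nu$ admits such a coupling of the next states for every $w$ related to $\hat w$.

Composition requires $\mathscr R_w\neq\emptyset$.

**Proposition 6.1.** Suppose that a subsystem of (6.1) has an $(\epsilon,\delta)$-relation with an $M$-state gMDP, where $\epsilon\le1/4$ and $\mathscr R_w\ne\emptyset$. Then $\delta\ge1/(40M)$.

The bound (1.1) therefore satisfies $1-\gamma\le\exp(-N(T+1)/(40M))$. To certify $\gamma\le1/2$, it needs $M\ge N(T+1)/(80\gamma)$. Corollary 5.2 attains $\gamma=0$ with a number of states that depends only on $\epsilon$.

### 6.2. Networks without the Gain Condition

**Theorem 6.2.** There are eight types of scalar subsystems with the following properties. All networks built from them on trees directed toward the root satisfy Assumption 2.2 with common constants. However, no assignment of one finite abstraction to each type tracks all these networks with precision $1/5$.

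## 7. Discussion

Under Assumption 2.2 and (4.1), a fixed finite model per subsystem gives a guarantee that does not deteriorate with the network or the horizon. The result does not cover degenerate noise or model order reduction, both of which [LSZ19] allows. The observer uses the whole network state and the whole abstract history. We give no estimate of its computational cost, or of the growth of $M$ as $\epsilon\to0$. Theorem 6.2 shows that some restriction beyond Assumption 2.2 is needed, but we do not claim that (4.1) is the weakest one.

## Appendix

**Proof (Proposition 3.2).** After history $\mathfrak h$, input $\nu$ and new concrete state $x'$, let the observer choose $\hat x'$ with probability
$$\hat T(\hat x'|\hat x,\nu)\,\frac{d\mu_{(\mathfrak h,\nu,\hat x')}}{d(\mu_{\mathfrak h}T_\nu)}(x').$$
By (3.1), the derivative exists whenever the first factor is positive, and these numbers sum to one almost everywhere. At time zero, use the first identity of (3.1) in the same way.

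Suppose that $x(k)$ has conditional law $\mu_{\mathfrak h}$ given $\mathfrak h$. The policy reads only $\mathfrak h$, so given $(\mathfrak h,\nu)$ the pair $(\hat x',x')$ has law $\hat T(\hat x'|\hat x,\nu)\mu_{(\mathfrak h,\nu,\hat x')}(dx')$. Induction gives both properties of Definition 3.1. ∎

**Lemma A.1** ([GK71, BFP10])**.** Let $a>0$. Let finitely many objects $\Gamma$ have real weights $v_\Gamma$ and nonempty finite footprints $F(\Gamma)$. Suppose that, for every point $s$,
$$\sum_{\Gamma:\,s\in F(\Gamma)}|v_\Gamma|e^{a|F(\Gamma)|}\le a.$$
Then $\sum_{\mathcal D}\prod_{\Gamma\in\mathcal D}v_\Gamma>0$, where $\mathcal D$ ranges over all sets of objects with pairwise disjoint footprints, including the empty set.

**Proof.** Let $\mathcal Z(V)$ be the sum restricted to footprints inside $V$. We show by induction on $|V|$ that $\mathcal Z(V)\ge e^{-a}\mathcal Z(V\setminus s)>0$ for $s\in V$, starting from $\mathcal Z(\emptyset)=1$. We have
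$$\mathcal Z(V)=\mathcal Z(V\setminus s)+\sum_{\Gamma:\,s\in F(\Gamma)\subseteq V}v_\Gamma\,\mathcal Z(V\setminus F(\Gamma)).$$
By induction, $0<\mathcal Z(V\setminus F(\Gamma))\le e^{a(|F(\Gamma)|-1)}\mathcal Z(V\setminus s)$. Hence $\mathcal Z(V)\ge(1-ae^{-a})\mathcal Z(V\setminus s)\ge e^{-a}\mathcal Z(V\setminus s)$. ∎

**Proof (Theorem 4.2).** Put
$$g=\frac{1-\lambda}5,\qquad K=2(12b^2)^d,\qquad z=\frac{Kd}g,\qquad\beta_0=\frac g{Kdz^2}.$$
Choose $a\in(0,1]$ with $\lambda e^{ad}\le1-4g$, and put
$$\omega=\min\Big\{\frac g{8K^2d^3},\ \frac a{C(K+1)(d+1)}\Big\},\qquad\eta_0=\frac{g\omega}{3z}.$$
Note that $z\ge2K$ and $z^2\beta\le1/2$. We construct the measures of Proposition 3.2 by induction on the length of the history.

*Step 1: the invariant.* A *term* $p$ at time $k$ consists of:

- a nonempty set $A(p)$ of subsystems;
- a footprint $F(p)\subseteq\{1,\dots,N\}\times\{0,\dots,k\}$ containing $A(p)\times\{k\}$;
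- a measure $\theta_p$ of mass zero on $X_{A(p)}$.

Distinct terms may carry the same data. Some terms with $|A(p)|=1$ are designated *plain*. The size $|p|$ and weight $W(p)$ of a term are
$$\begin{aligned}|p|&=\tfrac12\|\theta_p\|_1,&W(p)&=|p|\,e^{a|F(p)|}&&\text{if $p$ is plain},\\|p|&=\|\theta_p\|_*,&W(p)&=z^{|A(p)|}|p|\,e^{a|F(p)|}&&\text{otherwise}.\end{aligned}$$
A set $\mathcal S$ of terms is *compatible* if their footprints are pairwise disjoint. Write $A(\mathcal S)=\bigcup_{p\in\mathcal S}A(p)$.

Let $(\Lambda_i,\tilde\Lambda_i)$ be the current linked pairs. We maintain that $\mu=\mu_{\mathfrak h}$ is a probability measure, absolutely continuous with respect to $\bigotimes_i\Lambda_i$, and that for some finite family of terms
$$\mu=\sum_{\mathcal S\text{ compatible}}\ \bigotimes_{p\in\mathcal S}\theta_p\otimes\bigotimes_{i\notin A(\mathcal S)}\tilde\Lambda_i,\tag{A.1}$$
$$\sum_{p:\,i\in A(p)}W(p)\le\omega\ \text{ for all }i,\qquad\sum_{p:\,s\in F(p)}W(p)\le(d+1)\omega\ \text{ for all }s.\tag{A.2}$$
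Absolute continuity places $\mu$ in the product of the current windows, which gives precision $\beta$.

The *source* at $(i,k)$ is the non-plain term with set $\{i\}$, footprint $\{(i,k)\}$ and measure $\Lambda_i-\tilde\Lambda_i$. Its weight is at most $3z\eta\le g\omega$. At time zero, take $\mu=\bigotimes_i\Lambda_i$ and the family of all sources. Then (A.1), (A.2) and the first identity of (3.1) hold.

*Step 2: one concrete transition.* Fix an input $\nu$, which we suppress in the kernels. For $\xi\in\prod_i\Xi_i$, put $\tau_j=T_j(\cdot\,|\xi)$.

Call two terms *adjacent* if $\mathrm{Out}(A(p))\cap\mathrm{Out}(A(p'))\ne\emptyset$. A *cluster* $\Gamma$ is a nonempty compatible set of terms that is connected under adjacency. With $A=A(\Gamma)$ and $B=B(\Gamma)=\mathrm{Out}(A)$, define
$$F(\Gamma)=\bigcup_{p\in\Gamma}F(p)\cup(B\times\{k+1\}),\qquad f_\Gamma(x'_B)=\int\prod_{j\in B}\frac{t_j(x_j'|x_A,\xi_{A^c})}{t_j(x'_j|\xi)}\,\Big(\bigotimes_{p\in\Gamma}\theta_p\Big)(dx_A).$$
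Since the $\theta_p$ have mass zero, $\int f_\Gamma\,d\tau_B=0$. By Assumption 2.2 and (2.1),
$$\|f_\Gamma\|_\infty\le b^{2|B|}\prod_{p\in\Gamma}2|p|.\tag{A.3}$$

Passing to connected components is a bijection from compatible sets of terms to sets $\mathcal D$ of clusters with pairwise disjoint footprints. For $\Gamma\in\mathcal D$ and $j\in B(\Gamma)$, the set $\mathrm{In}(j)$ does not meet $A(\Gamma')$ for any other $\Gamma'\in\mathcal D$.

Write each $\tilde\Lambda_i$ in (A.1) as the average of $\delta_{\xi_i}$ over $\xi_i\sim\tilde\Lambda_i$. Averaging also over the unused components of $\xi$ changes nothing. With $B(\mathcal D)=\bigcup_{\Gamma\in\mathcal D}B(\Gamma)$, we obtain
$$\mu T_\nu=\sum_\xi\prod_i\tilde\Lambda_i(\xi_i)\sum_{\mathcal D}\ \bigotimes_{\Gamma\in\mathcal D}\big(f_\Gamma\tau_{B(\Gamma)}\big)\otimes\bigotimes_{j\notin B(\mathcal D)}\tau_j.\tag{A.4}$$

*Step 3: the new measures.* Fix a successor $(\xi,\nu,\zeta)$. Let $\Lambda_j',\tilde\Lambda_j',Q_j$ be the data of (S2) and (S3) for $\tau_j$ and $\zeta_j$.

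For a cluster $\Gamma$ and $j\in B=B(\Gamma)$, define the martingale difference
$$f_{\Gamma,j}=\mathbb E_{\tau_B}[f_\Gamma\mid x'_l,\ l\le j]-\mathbb E_{\tau_B}[f_\Gamma\mid x'_l,\ l<j].$$
Then $f_\Gamma=\sum_{j\in B}f_{\Gamma,j}$ and $|f_{\Gamma,j}|\le2\|f_\Gamma\|_\infty$. For each $y\in X_{B\setminus j}$, the measure $\sigma_{j,y}=f_{\Gamma,j}(\cdot,y)\tau_j$ on $X_j$ has mass zero. Define
$$\psi_\Gamma=\sum_{j\in B}\int(Q_j\sigma_{j,y})\otimes\delta_y\ \Lambda'_{B\setminus j}(dy),\qquad\mu'=\sum_{\mathcal D}\ \bigotimes_{\Gamma\in\mathcal D}\psi_\Gamma\otimes\bigotimes_{j\notin B(\mathcal D)}\Lambda'_j.\tag{A.5}$$
Each $\psi_\Gamma$ has mass zero, so $\mu'$ has mass one.

The measure $\psi_\Gamma$ depends on $\zeta$ only through $\zeta_B$. By (S2) and (S3), its average over $\zeta_B$ is $f_\Gamma\tau_B$. The sets $B(\Gamma)$ within one $\mathcal D$ are disjoint, so the average of each product in (A.5) factorizes. Comparison with (A.4) proves the second identity of (3.1).

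It remains to prove that $\mu'\ge0$ and to restore the invariant. Put
$$H(\Gamma)=4^{|B|}\|f_\Gamma\|_\infty e^{a|F(\Gamma)|},\qquad V(p)=K^{|A(p)|}|p|\,e^{a|F(p)|}.$$
From (S3), (A.3), $|B|\le d|A|$ and $4e^a\le12$, we get
$$|\psi_\Gamma|\le C\,H(\Gamma)e^{-a|F(\Gamma)|}\Lambda'_B,\qquad H(\Gamma)\le\prod_{p\in\Gamma}V(p).\tag{A.6}$$

*Step 4: sums over clusters.* For clusters with one term, (A.6) gives
$$H(\{p\})\le KW(p)\ \text{ if $p$ is plain},\qquad H(\{p\})\le\tfrac KzW(p)\ \text{ otherwise}.\tag{A.7}$$

For larger clusters, note that $2^{|A(p)|}V(p)\le2KW(p)$ for every term. If $p'$ is adjacent to $p$, then $A(p')$ meets a fixed set of at most $d^2|A(p)|$ subsystems. Hence (A.2) gives
$$\sum_{p'\text{ adjacent to }p}2^{|A(p')|}V(p')\le u|A(p)|,\qquad u:=2Kd^2\omega\le\ln2.$$

Let $S_m(p)$ be the sum of $\prod_{p'\in\Gamma\setminus p}V(p')$ over clusters $\Gamma\ni p$ with at most $m$ terms. Deleting $p$ leaves smaller clusters, each containing a term adjacent to $p$. Starting from $S_1=1$, induction yields
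$$S_m(p)\le\prod_{p'\text{ adjacent to }p}\big(1+V(p')S_{m-1}(p')\big)\le e^{u|A(p)|}.$$
Convexity gives $(1+t)^m-1\le t2^m$ for $0\le t\le1$. Applying this with $t=e^u-1\le2u$, we find
$$\sum_{\Gamma\ni p,\ |\Gamma|\ge2}H(\Gamma)\le V(p)\big(e^{u|A(p)|}-1\big)\le8K^2d^2\omega\,W(p).\tag{A.8}$$

*Step 5: positivity.* By (A.7) and (A.8), $\sum_{\Gamma\ni p}H(\Gamma)\le(K+1)W(p)$.

If $s\in F(\Gamma)$ has time coordinate at most $k$, then $s\in F(p)$ for some $p\in\Gamma$. If $s=(j,k+1)$, then $A(p)$ meets $\mathrm{In}(j)$ for some $p\in\Gamma$. In either case, (A.2) gives
$$\sum_{\Gamma:\,s\in F(\Gamma)}C\,H(\Gamma)\le C(K+1)(d+1)\omega\le a.$$
By (A.5) and (A.6), $\mu'$ has density $\sum_{\mathcal D}\prod_{\Gamma\in\mathcal D}v_\Gamma$ with respect to $\bigotimes_j\Lambda_j'$, where $v_\Gamma=d\psi_\Gamma/d\Lambda'_{B(\Gamma)}$. Lemma A.1, applied pointwise, shows that this density is positive almost everywhere.

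*Step 6: the new terms.* In $\psi_\Gamma$, substitute
$$Q_j\sigma_{j,y}=\sigma_{j,y}+(Q_j\sigma_{j,y}-\sigma_{j,y}),\qquad\delta_{y_l}=\tilde\Lambda'_l+(\delta_{y_l}-\tilde\Lambda'_l),$$
and expand. A summand is specified by $j\in B$, a set $E\subseteq B\setminus j$, and a choice of $\sigma^\circ_y$ as either $\sigma_{j,y}$ or $Q_j\sigma_{j,y}-\sigma_{j,y}$. It defines a *child* of $\Gamma$, namely the term with set $\{j\}\cup E$, footprint $F(\Gamma)$ and measure
$$\int\sigma^\circ_y\otimes\bigotimes_{l\in E}(\delta_{y_l}-\tilde\Lambda'_l)\ \Lambda'_{B\setminus j}(dy).$$
This measure has mass zero. The child is plain exactly when $E=\emptyset$ and the first choice of $\sigma_y^\circ$ is made.

The new family consists of all children and all sources at time $k+1$. Two children of one cluster are incompatible. The source at $(j,k+1)$ is compatible with a child of $\Gamma$ exactly when $j\notin B(\Gamma)$. Expanding also the remaining factors of (A.5) as $\Lambda_j'=\tilde\Lambda_j'+(\Lambda_j'-\tilde\Lambda_j')$ therefore gives (A.1) for $\mu'$.

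Each plain child has size at most $\|f_\Gamma\|_\infty$, so the plain children of $\Gamma$ weigh at most $H(\Gamma)/2$ in total.

For $y_l$ in its window, (2.1) gives $\|\delta_{y_l}-\tilde\Lambda_l'\|_*\le\beta$. Together with (S3), this bounds the total weight of the non-plain children of $\Gamma$ by
$$2|B|\,\|f_\Gamma\|_\infty e^{a|F(\Gamma)|}\,z\big[(1+\beta)(1+z\beta)^{|B|-1}-1\big]\le z^2\beta\,H(\Gamma).\tag{A.9}$$
Here the bracket is at most $z\beta2^{|B|}$, and $2|B|\le2^{|B|}$. In particular, all children of $\Gamma$ together weigh at most $H(\Gamma)$.

Call a child *principal* if it is plain and its cluster consists of one plain term. By (A.7)–(A.9), the non-principal children of all clusters containing a given term $p$ have total weight at most
$$\Big(Kz^2\beta+\frac Kz+8K^2d^2\omega\Big)W(p)\le\frac{3g}d\,W(p).\tag{A.10}$$

*Step 7: principal children.* Let $\Gamma=\{p\}$, with $p$ plain and $A(p)=\{i\}$. For a Borel set $S\subseteq X_j$, integrating out the components after $j$ gives
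$$\sigma_{j,y}(S)=\int\Big[\prod_{l\in B,\ l<j}\frac{t_l(y_l|x_i,\xi_{-i})}{t_l(y_l|\xi)}\Big]\big[T_j(S|x_i,\xi_{-i})-T_j(S|\xi)\big]\,\theta_p(dx_i).$$
The first bracket lies in $[0,\prod_{l\ne j}r_{li}]$. The second ranges in an interval of length at most $c_{ji}$ that contains zero. Their product thus has oscillation at most $G_{ji}$.

Both $\theta_p$ and $\sigma_{j,y}$ have mass zero, so $\frac12\|\sigma_{j,y}\|_1=\sup_S\sigma_{j,y}(S)\le G_{ji}|p|$. The footprint grows by at most $d$ points. The principal child at $j$ therefore has weight at most
$$e^{ad}G_{ji}W(p).\tag{A.11}$$

*Step 8: restoring (A.2).* A child whose set contains $j$ comes from a cluster containing a term $p$ with $A(p)\cap\mathrm{In}(j)\ne\emptyset$. Use (A.10), (A.11) and the row sums in (4.1), and add the source. The new terms whose set contains $j$ weigh at most
$$e^{ad}\lambda\omega+\frac{3g}d\,d\omega+g\omega\le\omega.$$

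By the column sums in (4.1), all children of all clusters containing a given $p$ weigh at most $(e^{ad}\lambda+3g/d)W(p)\le W(p)$. The second sum in (A.2) therefore does not increase at an old point $s$. At a new point $(j,k+1)$, it is at most $d\omega+g\omega\le(d+1)\omega$.

The invariant is restored, and Proposition 3.2 completes the proof. ∎

**Proof (Theorem 5.1).** We drop the index $i$. Partition $X$ into congruent ternary cubes $S_1,\dots,S_P$ of side at most $\beta\varrho/(2n)$. Number them along Peano's curve, so that consecutive cubes touch. The union of two consecutive cubes is then a window.

Let $\Xi$ contain a finite $(\eta\varrho/n)$-net of each cube. For any $\Lambda$, let $\tilde\Lambda$ be its image under rounding to the net within each cube. Then $\|\Lambda-\tilde\Lambda\|_*\le\eta$ by (2.1). Conditioning $\pi$ on the cubes of positive probability gives (S1).

*Condition (S2).* Every $\tau=T(\cdot\,|x,\nu)$ is at least $b^{-2}$ times Lebesgue measure, so $\tau(S_l)\ge p_0:=\mathrm{vol}(S_1)/b^2$. Fix an integer $L\ge2/p_0$. Divide $[0,1]$ into consecutive intervals $I_l$ of lengths $\tau(S_l)$. For $\zeta\in Z=\{0,\dots,L\}$, put
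$$J_\zeta=\Big[\frac{\zeta-1}L,\frac{\zeta+1}L\Big]\cap[0,1],\qquad q(\zeta)=\frac{|J_\zeta|}2,\qquad\Lambda_\zeta=\sum_l\frac{|I_l\cap J_\zeta|}{|J_\zeta|}\,\tau(\cdot\,|S_l).$$
Almost every point of $[0,1]$ lies in exactly two of the $J_\zeta$, so $\sum_\zeta q(\zeta)\Lambda_\zeta=\tau$. Each $J_\zeta$ overlaps at most two of the $I_l$ in positive length, and these are consecutive. The corresponding cubes form the window of $\Lambda_\zeta$. This proves (S2).

Say that $\zeta$ *covers* $S_l$ if $|I_l\cap J_\zeta|\ge|J_\zeta|/4$. In that case $\Lambda_\zeta$ is at least $1/(4b^2)$ times Lebesgue measure on $S_l$. Each $\zeta$ covers some cube $S_{l(\zeta)}$.

For $l<P$, choose $\zeta_l$ such that $\zeta_l/L$ is within $1/(2L)$ of the common endpoint of $I_l$ and $I_{l+1}$. Then $\zeta_l$ covers both $S_l$ and $S_{l+1}$. The $\zeta_l$ are distinct.

*Moving a measure into one cube.* We claim that for every $t>0$ there are mass-preserving signed kernels $\mathcal R_l$ and a constant $C_t$ with the following properties. For every measure $\theta$, the measure $\mathcal R_l\theta$ has a Lebesgue density carried by $S_l$ and bounded by $C_t\|\theta\|_1$, and
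$$\|\mathcal R_l\theta-\theta\|_*\le t\|\theta\|_1.$$

Let $\mathcal E$ be the dual of the space of bounded holomorphic functions on $\Omega$. By Cauchy's estimates, $x\mapsto\delta_x$ is a holomorphic map from $\Omega$ to $\mathcal E$. Suppose that $\ell\in\mathcal E^*$ annihilates all bounded densities on $S_l$. Then the holomorphic function $\ell(\delta_x)$ vanishes on the interior of $S_l$, and hence on all of $\Omega$.

By the Hahn–Banach theorem, each $\delta_x$ with $x\in X$ is therefore a $\|\cdot\|_*$-limit of bounded densities on $S_l$. Conjugation preserves $\|\cdot\|_*$, so the densities can be taken real. Their masses tend to one, so they can be normalized.

Now partition $X$ into finitely many sets $Y_m$, with points $x_m\in Y_m$ such that $\|\delta_x-\delta_{x_m}\|_*\le t/2$ on $Y_m$. Choose normalized densities $g_{l,m}$ on $S_l$ within $t/2$ of $\delta_{x_m}$. Then $\mathcal R_l\theta=\sum_m\theta(Y_m)g_{l,m}$ proves the claim. The constant $C_t$ depends only on $t$, $\varrho$ and the cubes.

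*Condition (S3).* Take $t=\beta/(2+8L)$. Let $\sigma=f\tau$ have mass zero, with $|f|\le1$. Put
$$\chi_\zeta=\sigma-f\Lambda_\zeta,\qquad\rho_l=\sum_{\zeta:\,l(\zeta)\le l}q(\zeta)\chi_\zeta.$$
These measures have total variation norm at most $2$, and $\rho_0=\rho_P=0$. Define
$$Q_\zeta\sigma=f\Lambda_\zeta+\mathcal R_{l(\zeta)}\chi_\zeta-\frac1{q(\zeta)}\sum_{l<P:\ \zeta_l=\zeta}(\mathcal R_l-\mathcal R_{l+1})\rho_l.$$
Since $f\Lambda_\zeta=(d\Lambda_\zeta/d\tau)\sigma$, this map is given by a bounded signed kernel. The mass of $Q_\zeta\sigma$ equals that of $f\Lambda_\zeta+\chi_\zeta=\sigma$, which is zero. Summation by parts gives
$$\sum_\zeta q(\zeta)Q_\zeta\sigma=\sigma+\sum_{l\le P}\mathcal R_l(\rho_l-\rho_{l-1})-\sum_{l<P}(\mathcal R_l-\mathcal R_{l+1})\rho_l=\sigma.$$

The sum in the definition of $Q_\zeta$ has at most one summand, and $q(\zeta)\ge1/(2L)$. Hence $\|Q_\zeta\sigma-\sigma\|_*\le(2+8L)t=\beta$. All corrections are carried by cubes that $\zeta$ covers, so $|Q_\zeta\sigma|\le C\Lambda_\zeta$ with $C=1+4b^2(2+8L)C_t$. This constant is independent of $\tau$ and $\eta$. Take its maximum over the dimensions $n_i\le n$. ∎

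**Proof (Proposition 5.3).** Let $\mathsf m_i$ be the law of $\mathrm{sat}(R_i\varsigma)$. On each relatively open face of the cube, the density of $\mathrm{sat}(f+R_i\varsigma)$ is a Gaussian density integrated over the saturated coordinates. This integral is entire in $f$ and positive for real $f$. It is jointly continuous in $f$ and in the point $x'$ of the closed face. Dividing by its value at $f=0$ gives the density with respect to $\mathsf m_i$, as a function of the drift $f$. The drift extends to a bounded holomorphic function on a small complex neighborhood of the state space. Compactness gives Assumption 2.2, with common constants whenever $\|D_{ij}\|\le1$.

We have $c_{ii}\le1-1/b$ and $r_{ii}\le b^2$. The density is uniformly Lipschitz in $f$ on bounded sets. If all coupling matrices have norm at most $\kappa\le1$, then $c_{ji}=O(\kappa)$ and $r_{ji}=1+O(\kappa)$ for $j\ne i$. Every row and column sum of $G$ is then at most $1-1/b+O(\kappa)$, uniformly in $N$. A sufficiently small $\kappa_0$ gives (4.1). ∎

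**Proof (Remark 5.4).** Fix a coarse ternary partition of side at most $\epsilon/2$. In Peano's order, each coarse cube is a block of consecutive fine cubes, and consecutive coarse cubes touch. The corresponding coarse intervals in $[0,1]$ have length at least some $p_1>0$, independent of $\tau$ and $\beta$. Take $\beta$ so small that $bd\beta+1/L<p_1$.

With links of length two, subsystem $i$ knows the current outputs $\hat y_j$ for $j\in\mathrm{In}(i)$. Each new $\xi_j$ lies in the same window as $\hat y_j$. By (2.1), the interval endpoints for $T_i(\cdot\,|\hat y,\nu_i)$ and $T_i(\cdot\,|\xi,\nu_i)$ differ by at most $bd\beta$.

During the transition, store the coarse cube whose interval for $T_i(\cdot\,|\hat y,\nu_i)$ contains $\zeta_i/L$. It equals or touches every coarse cube meeting the new window. Its center is therefore within $\epsilon$ of that window and can serve as the output. The stored cube is a function of the abstract history, so tracking is preserved. ∎

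**Proof (Proposition 6.1).** We may assume $\delta<1$, so that $\mathscr R_x\neq\emptyset$. Fix $(w,\hat w)\in\mathscr R_w$ and an abstract input.

Call $x,\tilde x$ *mates* if they are related to the same abstract state. Mates satisfy $|x-\tilde x|\le1/2$. Let $\Delta\le1/2$ be the supremum of $\tilde x-x$ over mates with $x\le0<\tilde x$, or zero if there are none.

Let $f,\tilde f\in[-4,4]$ be the drifts at two mates, under the inputs supplied by the relation. If these inputs agree, then $|f-\tilde f|=2|x-\tilde x|$. If they differ, then $|f-\tilde f|\ge2-1\ge2|x-\tilde x|$.

Label the mates so that $f\le\tilde f$, and glue the two couplings along the next abstract state. The successors $x',\tilde x'$ are then mates with probability at least $1-2\delta$. On that event, $x'\le0$ implies $\tilde x'\le\Delta$. Therefore
$$\Phi(-f/6)\le\Phi((\Delta-\tilde f)/6)+2\delta.$$
If $\tilde f-f>\Delta$, both arguments lie in $[-2/3,2/3]$. Since $12/\phi(2/3)<38$, in all cases
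$$2|x-\tilde x|\le\tilde f-f\le\Delta+38\delta.$$
Taking the supremum over the mates that define $\Delta$ gives $\Delta\le38\delta$. Hence all mates are within $38\delta$ of each other.

The concrete states related to some abstract state thus have Lebesgue measure at most $38M\delta$. From any related pair, the next concrete state lies in $(-1,1)$ with probability at least $\phi(5/6)/3>0.09$. Its density there is at most $1/15$. It follows that
$$0.09\le\delta+\tfrac{38}{15}M\delta\le3.6\,M\delta.\qquad∎$$

**Proof (Theorem 6.2).** All types have state space $[-1,1]$, one input value and initial state $0$. Their kernels depend only on their predecessors $x_1,x_2,x_3$ in the tree.

*The types.* Let $\mathsf m$ be the mixture of the uniform law and $\frac12(\delta_{-1}+\delta_1)$ that has second moment $0.95$. For $|f|\le0.9$, the density $1+fx'/0.95$ with respect to $\mathsf m$ has mean $f$. Six types have this form:

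- three *constants*, with $f\in\{0,\pm0.9\}$;
- an *averager*, with $f=0.45(x_1+x_2)$;
- a *majority*, with $f=0.45(x_1+x_2+x_3-x_1x_2x_3)$;
- a *reader*, with $f=\sum_{l\ge1}4^{-l}\cos(\pi lx_1)$.

The other two types, the *seed* and the *shifter*, have respective densities
$$1+\tfrac12\cos(\pi x'),\qquad1+\sum_{l\ge1}\alpha_l\cos(\pi lx_1)\cos(\pi(l+1)x')$$
with respect to the uniform law. Here $\alpha_l\in[\frac124^{-l},4^{-l}]$ are parameters. Assumption 2.2 holds with $n=1$, $d=4$, $\varrho=1/10$ and an absolute constant $b$. We prove the assertion for almost every sequence $\alpha$ with independent uniform entries.

*The test networks.* In a tree, the predecessors of a node have independent states. The law of a node is constant once time exceeds its height. A seed followed by $l$ shifters and a reader has mean
$$y_l(\alpha)=2^{-3l-4}\alpha_1\cdots\alpha_l.$$
For every $k$, the random vector $(y_1,\dots,y_k)$ has a Lebesgue density.

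A chain of $m$ averagers fed by constants can have any mean $\sum_{l\le m}0.45^le_l$ with $e_l\in\{0,\pm0.9\}$. These numbers approximate each point of $[-0.7,0.7]$ within $0.7\cdot0.45^m$. Indeed, if $|y|\le0.7$, then $|y/0.45-e_1|\le0.7$ for a suitable $e_1$, and this step can be repeated.

For any such number $s$, one more averager produces the mean $0.45(y_l-s)$. Feed independent copies of this network into a ternary tree of majorities of depth $14(m+1)$.

Each level maps the mean $y$ to $0.45(3y-y^3)$. This map is odd and increasing on $[-1,1]$, and it is at least $1.06y$ on $[0,0.8]$. Also $1.06^{14}>1/0.45$. Thus, if $|y_l-s|\ge0.45^m$, the mean at the root has the sign of $y_l-s$ and modulus at least $0.8$.

If this mean is positive, the root state exceeds $1/5$ with probability at least $3/4$. The negative case is symmetric. Under tracking with precision $1/5$, the abstract root output is therefore positive with probability at least $3/4$ in the first case, and at most $1/4$ in the second. For $l\le k$, running this test requires at most $C_k4^{14m}$ local random draws, where $C_k$ depends only on $k$.

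*Counting abstractions.* Fix a bound $M$ on the number of states per type. We may assume that each abstract subsystem transmits its type and its whole state. For these tests, an assignment of abstractions is described by finitely many discrete choices and by at most $K_M$ probabilities, where $K_M$ depends only on $M$. The discrete choices include where each output is positive.

Suppose that two assignments make the same discrete choices and that their probabilities differ by at most $1/(3MC_k4^{14m})$. Coupling the draws one by one shows that their probabilities of a positive root output differ by at most $1/3$ on every test. The assignments thus fall into $O_{k,M}(4^{14K_Mm})$ classes with this property.

If $\alpha$ and $\alpha'$ admit tracking assignments in the same class, then
$$|y_l(\alpha)-y_l(\alpha')|\le4\cdot0.45^m\qquad\text{for all }l\le k.$$
Otherwise, a threshold $s$ near their midpoint would give probabilities differing by at least $1/2$.

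The vectors $(y_1,\dots,y_k)$ of parameters that admit a tracking assignment therefore form a set of outer Lebesgue measure $O_{k,M}(4^{14K_Mm}\,0.45^{km})$. With $k=28K_M$, this tends to zero as $m\to\infty$. These parameters form a null set, and so does the union of these sets over all $M$. ∎
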